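# Optimal table sizes for interpolation of latent correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent Gaussian copula models, correlations between variables of mixed types are obtained from Kendall's $\tau$ by inverting a bridge function. Yoon, Müller and Gaynanova made this inversion fast by interpolating a pre-computed table, and suggested extending the method to ordinal variables. Here, we determine how large such a table has to be. We allow arbitrary nodes and tensor-product interpolation weights. We require error $\varepsilon=e^{-L}$ when correlations are bounded away from $\pm1$ and the probability of each single value is bounded away from one. If the number of ordinal levels is unrestricted, the smallest table with nonnegative weights summing to one, as in multilinear interpolation, has $\exp\{\Theta(L^3/\log L)\}$ entries. This exceeds every power of $1/\varepsilon$. With signed weights, the smallest table has $\exp\{\Theta((L^2/\log L)^{1/3})\}$ entries, which is below every power of $1/\varepsilon$. Both lower bounds already hold when the number of levels is of order $L^8$. Each upper bound is attained by one table that serves continuous, binary, truncated, ordinal and count variables together.

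## 1 Introduction

Surveys and sequencing studies record continuous measurements alongside binary indicators, rating scales and counts. Latent Gaussian copula models treat each of these as a monotone function of a Gaussian variable, so that dependence is described by one latent correlation matrix. Each latent correlation is linked to Kendall's $\tau$ by an increasing bridge function $F$. Following the continuous model of Liu et al. (2009), Fan et al. (2017) derive $F$ for binary variables, and Yoon et al. (2020) for truncated variables. Quan et al. (2018) treat ternary and ordinal/continuous pairs, and Dey and Zipunnikov (2022) treat ordinal variables with any number of levels.

Inverting $F$ numerically for every pair of variables is slow. Yoon, Müller and Gaynanova (2021) instead store $F^{-1}$ on a grid and use multilinear interpolation. They expect the method to carry over to ordinal variables, and they name the size of the grid as a drawback. Huang et al. (2021) reduce the grid by rescaling $\tau$ and add the ternary case, at the price of a table about fourteen times larger for ternary pairs than for binary pairs. This growth could be an artifact of using one grid axis per cutoff. A few well-chosen summaries of each variable might give a small table for any number of levels. We know of no earlier lower bound for this problem, and of no guarantee for a table that is uniform in the number of levels.

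Here, we give matching lower and upper bounds on the logarithm of the table size, for correlations bounded away from $\pm1$ and variables that are not nearly constant. The answer depends on the signs of the interpolation weights. If table entries are averaged, no choice of nodes or summaries gives a size polynomial in $1/\varepsilon$ for all numbers of levels. If negative weights are allowed, one table of size $\varepsilon^{-o(1)}$ serves all variable types, although a size polynomial in $\log(1/\varepsilon)$ remains impossible.

Several of our tools are known. We use the quadratic test functions of Korovkin (1960) and entropy counting in the manner of Kolmogorov and Tikhomirov (1959). We also use the Taylor expansions in many variables of Cohen et al. (2011), whose terms Bonito et al. (2021) count through integer partitions. The lower bounds need two further steps. We construct a high-dimensional family of ordinal variables on which $F$ is affine up to error $O(\varepsilon)$. We then show that a table of $F^{-1}$ must reproduce polynomials in the coordinates of this family.

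Section 2 reviews the model. Section 3 defines interpolation tables and states the results, Section 4 compares the schemes, and Section 5 discusses limitations. All proofs are given in the Supplementary Material at the end of the paper.

## 2 Latent correlation for general variable types

### 2.1 Latent Gaussian copula model

Let $Z,Z'$ be independent standard normal variables, with density $\phi$ and cdf $\Phi$.

**Definition 1 (Margin).** A margin is a nondecreasing function $g:\mathbb R\to\mathbb R$, and the observed variable is $g(Z)$. Its tie probability is $\theta(g)=P\{g(Z)=g(Z')\}$. For $0<\delta\le1/2$, the class $\mathcal M_\delta$ consists of the margins with $P\{g(Z)=x\}\le1-\delta$ for all $x$.

This covers continuous, binary, truncated and count variables.

**Definition 2 (Ordinal margin).** The ordinal margin with cutoffs $\Delta_1\le\dots\le\Delta_{K-1}$ is $g_\Delta(z)=\sum_i I(z>\Delta_i)$. The class $\mathcal O_K$ consists of the ordinal margins with exactly $K$ levels, each of probability at most $1/2$.

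### 2.2 Bridge function

Write $s_g(z,z')=\operatorname{sign}\{g(z)-g(z')\}$. Let $(Z_1,Z_2)$ and $(Z_1',Z_2')$ be independent standard bivariate normal pairs with correlation $r$. The bridge function of margins $g,h$ is the population Kendall's $\tau$,
$$F(r;g,h)=\mathbb E\{s_g(Z_1,Z_1')\,s_h(Z_2,Z_2')\}.$$
For $g,h\in\mathcal M_\delta$ it is strictly increasing (Lemma 1). We extend its inverse $F^{-1}(\tau;g,h)$ by $\pm1$ outside the range of $F$. The latent correlation is estimated by evaluating $F^{-1}$ at the sample Kendall's $\tau$ and the estimated margins.

### 2.3 Existing computation

Yoon et al. (2021) interpolate linearly in $\tau$ and in each cutoff, and return to numerical inversion when $|\tau|$ is close to a bound on its range. Huang et al. (2021) interpolate in a rescaled version of $\tau$. To allow for rescaling, we call $\beta(g,h)\in[\delta,1]$ a *scale* if it depends only on $\theta(g)$ and $\theta(h)$, and we put
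$$G(t;g,h)=F^{-1}\{t\beta(g,h);g,h\}.$$
Examples are $\beta=1$, the denominator of Kendall's $\tau_b$, and $1-\max\{\theta(g),\theta(h)\}$. The last is the range bound of Yoon et al. (2021) for truncated/continuous, truncated/truncated and binary/continuous pairs.

## 3 Size of interpolation tables

Throughout, $\delta$ and $r_0\in(0,1)$ are fixed, $\varepsilon$ is sufficiently small, and $L=\log(1/\varepsilon)$. Positive constants $c,C,C_0,\dots$ depend only on $\delta$ and $r_0$ unless stated otherwise.

### 3.1 Interpolation tables

**Definition 3 (Table).** A table for a class $\mathcal C\subset\mathcal M_\delta$ has a scale $\beta$ and three axes, with nodes $t_1,\dots,t_{N_0}\in\mathbb R$, $g_1,\dots,g_{N_1}\in\mathcal C$ and $h_1,\dots,h_{N_2}\in\mathcal C$. Each node has a real weight function, which equals one at that node and zero at the other nodes of its axis. The output is
$$\widetilde G(t;g,h)=\sum_{l,m,q}W^0_l(t)\,W^1_m(g)\,W^2_q(h)\;G(t_l;g_m,h_q).$$
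The size of the table is $N_0N_1N_2$. The table is *averaging* if the weights on each axis are nonnegative and sum to one.

**Definition 4 (Accuracy).** A table is $\varepsilon$-accurate if $|\widetilde G(t;g,h)-G(t;g,h)|\le\varepsilon$ whenever $g,h\in\mathcal C$ and $|G(t;g,h)|\le r_0$. We write $N_\pm(\varepsilon,\mathcal C)$ for the smallest size of an $\varepsilon$-accurate table, and $N_+(\varepsilon,\mathcal C)$ for the smallest size of an $\varepsilon$-accurate averaging table.

The weights may be discontinuous and may depend on any features of a margin. Multilinear, simplicial and nearest-neighbor interpolation all give averaging tables, in whatever coordinates each margin is described.

### 3.2 Bounds for averaging weights

We first fix the number of levels.

**Theorem 1.** *For each $K\ge2$ there is $M_K$ such that the following holds for $M\ge M_K$. Let $\mathcal C=\{g_\Delta:-M\le\Delta_1\le\dots\le\Delta_{K-1}\le M\}$ and $\delta=\Phi(-M)$. Every $\varepsilon$-accurate averaging table for $\mathcal C$ with $\beta=1$ satisfies*
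$$\min(N_1,N_2)\ge c\,\varepsilon^{-(K-1)/2}.$$
*Piecewise linear interpolation is $\varepsilon$-accurate with $N_1,N_2\le C\varepsilon^{-(K-1)/2}$ and $N_0\le C\varepsilon^{-1/2}$. The constants depend on $K$, $M$ and $r_0$.*

Theorem 1 shows that no averaging scheme on the original $\tau$ scale needs fewer nodes per variable, in order, than linear interpolation. For $K=2$ the latter is the trilinear scheme of Yoon et al. (2021). The exponent grows with $K$, and the next result gives the order at which this growth stops.

**Theorem 2.** *Let $\mathcal O_K\subset\mathcal C\subset\mathcal M_\delta$ for some $K\ge C_0L^8$. Then*
$$c\,\frac{L^3}{\log L}\le\log N_+(\varepsilon,\mathcal C)\le C\,\frac{L^3}{\log L}.$$
*The upper bound holds for every $\mathcal C\subset\mathcal M_\delta$, with $\beta=1$.*

Theorem 2 applies to $\mathcal C=\mathcal O_K$, so keeping a separate table for each pair of variable types does not avoid the lower bound. It also applies to every fixed $r_0>0$, so returning to numerical inversion at large correlations does not avoid it either.

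### 3.3 Bounds for signed weights

**Theorem 3.** *Let $\mathcal O_K\subset\mathcal C\subset\mathcal M_\delta$ for some $K\ge C_0L^8$. Then*
$$c\Big(\frac{L^2}{\log L}\Big)^{1/3}\le\log N_\pm(\varepsilon,\mathcal C)\le C\Big(\frac{L^2}{\log L}\Big)^{1/3}.$$
*The upper bound holds for every $\mathcal C\subset\mathcal M_\delta$, with $\beta=1$. The lower bound also holds for $\log N$ in any $\varepsilon$-accurate formula $\widetilde G(t;g,h)=\sum_{m=1}^N A_m(g)B_m(t,h)$ with arbitrary real functions $A_m,B_m$.*

The last statement covers sparse grids, low-rank compressions of a table, and fitted polynomials in $t$ and in any features of the individual margins.

**Remark 1.** The quantity $L^2/\log L$ in both theorems is an effective dimension. At resolution $e^{-D}$, a margin acts on $F$ through about $d=D^2/\log D$ coordinates. An averaging table needs a node close to every point of a cube in these coordinates, and $D\asymp L$ gives Theorem 2. A signed table has to reproduce the $2^d$ products of coordinates as long as their size $e^{-Dd}$ exceeds $\varepsilon$, and $Dd\asymp L$ gives Theorem 3.

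## 4 Comparison of schemes

Table 1 collects the results. With an unrestricted number of levels, allowing negative weights moves the size from above every power of $1/\varepsilon$ to below every power of $1/\varepsilon$.

**Table 1.** Optimal number of nodes per variable, under the conditions of Theorems 1–3.

| Margins | Weights | Nodes per variable |
|---|---|---|
| $K$ levels, $K$ fixed, $\beta=1$ | averaging | $\Theta(\varepsilon^{-(K-1)/2})$ |
| all of $\mathcal M_\delta$ | averaging | $\exp\{\Theta(L^3/\log L)\}$ |
| all of $\mathcal M_\delta$ | signed | $\exp\{\Theta((L^2/\log L)^{1/3})\}$ |

The lower bound in Theorem 3 is caused by the inversion. On $[-r_0,r_0]$, the function $F$ itself is approximated to error $\varepsilon$ by $O(L^2)$ terms of the classical Hermite series (S1) below. Jia et al. (2023) use the analogous series for Pearson correlations. Once the coefficients of each variable are known, forming this polynomial and applying bisection takes $O(L^2)$ arithmetic operations per pair. Our lower bounds therefore limit tables and separable formulas for $F^{-1}$, and do not limit general algorithms.

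## 5 Discussion

We have determined the logarithm of the optimal table size up to constant factors, for averaging and for signed weights, when the number of levels is unrestricted. Several questions remain. First, the results are asymptotic. We have not optimized the constants or run numerical experiments, and the size of a table does not count the cost of finding its nodes or evaluating its weights. Secondly, the condition $K\ge C_0L^8$ comes from our construction, and the sharp rates for more slowly growing $K$ are open. Finally, the upper bounds need fixed $\delta$ and $r_0$. Correlations near $\pm1$ or nearly constant variables may require larger tables.

## SUPPLEMENTARY MATERIAL

### S1 Notation

Let $U=(Z+Z')/2$ and $V=Z-Z'$. Let $H_i$ be the orthonormal Hermite polynomials for $\phi$, and put $\varphi_{ij}(u,v)=H_i(\sqrt2u)H_j(v/\sqrt2)$. For $i\ge0$ and odd $j\ge1$, define
$$a_{ij}(g)=\mathbb E\{s_g(Z,Z')\varphi_{ij}(U,V)\}.$$
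The coefficients with even $j$ vanish because $s_g$ is antisymmetric. The array $a(g)$ has Euclidean norm $|a(g)|_2\le1$. Mehler's formula gives $F(r;g,h)=F\{r;a(g),a(h)\}$, where
$$F(r;a,b)=\sum_{i,j}a_{ij}b_{ij}r^{i+j}.\tag{S1}$$
Put $\rho=(1+r_0)/2$, and give complex arrays the norm $\|a\|^2=\sum\rho^{i+j}|a_{ij}|^2$. Then $|F(r;a,b)|\le\|a\|\,\|b\|$ for complex $|r|\le\rho$. The distance between two margins is $\|a(g)-a(h)\|$.

We use two classical facts.

- *Markov's inequality* (DeVore and Lorentz, 1993, Chapter 4). On an interval of length $b$, a polynomial $P$ of degree at most $n$ satisfies $\sup|P'|\le2n^2b^{-1}\sup|P|$.
- *Lagrange's formula* (Whittaker and Watson, 1927, §7.32). Let $f,E$ be analytic near $t$, and let $\sigma(\zeta)$ solve $\sigma+\zeta E(\sigma)=t$ with $\sigma(0)=t$. For $k\ge1$, $\partial_\zeta^kf\{\sigma(\zeta)\}|_{\zeta=0}=(-1)^k\partial_t^{k-1}\{f'(t)E(t)^k\}$.

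Let $\kappa$ be the constant of Lemma 1, and put $t_0=\kappa/4$. For $|t|\le t_0$, accuracy is required at all $g,h\in\mathcal C$. Definition 3 implies $\widetilde G(t;g,h)=\sum_mW^1_m(g)\widetilde G(t;g_m,h)$. Hence an $\varepsilon$-accurate averaging table satisfies
$$\Big|\sum_mW^1_m(g)G(t;g_m,h)-G(t;g,h)\Big|\le2\varepsilon\qquad(|t|\le t_0;\ g,h\in\mathcal C).\tag{S2}$$

### S2 Proofs of Theorems 1–3

***Proof of Theorem 1.*** Let $S$ be the simplex of allowed cutoffs. The function $F(r;g_\Delta,g_{\Delta'})$ is a polynomial in univariate and bivariate normal cdfs at the cutoffs, so it is smooth. By Lemma 1(i), $F^{-1}$ has bounded second derivatives where $|F^{-1}|\le\rho$. Interpolate linearly on a regular triangulation of $S$ and on a grid for $\tau\in[-1,1]$, both of mesh $c\sqrt\varepsilon$. Taylor's theorem gives the upper bound.

For the lower bound, let $\mathcal V$ be the span of the functions $\Delta\mapsto F^{-1}(\tau;g_\Delta,h)$ with $|\tau|\le t_0$ and $h\in\mathcal C$.

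*An interior maximum.* The coefficient
$$a_{01}(g_\Delta)=2^{-1/2}\,\mathbb E[\,|V|\,I\{g_\Delta(Z)\ne g_\Delta(Z')\}]$$
is continuous in the ordered cutoffs $\Delta\in[-\infty,\infty]^{K-1}$, and it strictly increases when a level is split. Its maximizers therefore have distinct finite cutoffs. They form a compact set, which lies in the interior of $S$ for large $M$. Fix $h\in\mathcal C$. As $\tau\to0$, $F^{-1}(\tau;g_\Delta,h)/\tau\to1/\{a_{01}(g_\Delta)a_{01}(h)\}$ uniformly on $S$. So for a small $\tau>0$, the function $f_0(\Delta)=-F^{-1}(\tau;g_\Delta,h)$ satisfies $\max_Sf_0>\max_{\partial S}f_0$. Choose $b>0$ such that $S'=\{f_0\ge\max f_0-b\}$ lies in the interior of $S$.

*Separation.* For $h=(K-1)I(z>y)$ with $|y|\le M$,
$$F(r;g_\Delta,h)=2\int\Phi\Big(\frac{rz-y}{\sqrt{1-r^2}}\Big)\,\mu_\Delta(dz),\qquad\mu_\Delta(dz)=\mathbb E\{s_{g_\Delta}(z,Z')\}\phi(z)\,dz.$$
For fixed $r\in(0,1)$, this transform is injective on finite signed measures, since it is analytic in $y$ and its derivative is a Gaussian convolution. For interior $\Delta$, the density of $\mu_\Delta$ jumps exactly at the cutoffs. Thus $\mu_\Delta$ determines $\Delta$, and its derivative in any nonzero direction has an atom. Since $\partial_\Delta F^{-1}=-\partial_\Delta F/\partial_rF$, the space $\mathcal V$ separates interior points and nonzero tangent vectors. By compactness there is a vector $f=(f_0,\dots,f_q)$ of functions in $\mathcal V$ whose Jacobian is injective on $S'$ and which satisfies $|f(\Delta)-f(\Delta')|\ge c|\Delta-\Delta'|$ there.

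*Test functions.* Let $\Delta^*$ maximize $Af_0+|f|^2$ on $S$, with $A$ so large that $f_0(\Delta^*)\ge\max f_0-b/2$. Then $\ell=Af_0+2\langle f(\Delta^*),f\rangle\in\mathcal V$ satisfies
$$\ell(\Delta^*)-\ell(\Delta)\ge|f(\Delta)-f(\Delta^*)|^2\ge c|\Delta-\Delta^*|^2\qquad(\Delta\in S).$$
So $\ell$ has a unique maximum, which is interior and nondegenerate. For $\Delta'$ in a small fixed ball around $\Delta^*$, add a small combination of $f_0,\dots,f_q$ to $\ell$ so that the gradient vanishes at $\Delta'$. The resulting function $\ell'$ is close to $\ell$ in $C^2$, so $\ell'(\Delta')-\ell'(\Delta)\ge c|\Delta-\Delta'|^2$ on $S$.

Applying (S2) to $\ell'$ with $g=g_{\Delta'}$ shows that some node lies within $C\sqrt\varepsilon$ of $\Delta'$. Comparing volumes gives the bound for $N_1$. The bound for $N_2$ follows by symmetry. ∎

***Proof of Theorem 2.*** For the upper bound, apply Lemma 2(ii) with $T=L+C$ to split $\mathcal C$ into $\exp(CL^3/\log L)$ classes of diameter at most $c\varepsilon$. Split $[-1,1]$ into intervals of length at most $c\varepsilon$, and let its complement be one more class. Take one node in each class and use the class indicators as weights. The Lipschitz bound in Lemma 1(ii) gives accuracy $\varepsilon$.

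For the lower bound, take $g^\xi,Y,\omega$ and $\gamma=e^{-C_1D}$ from Lemma 5 with $D=\lfloor L/(6C_1)\rfloor$. Then $\gamma\ge\varepsilon^{1/6}$ and $cL^2/\log L\le d\le L^2$. Fix $\xi\in[-1,1]^d$ and write $g=g^\xi$.

By (S2), Lemma 5(ii) applies to the coefficients $W^1_m(g)$ at the nodes together with the coefficient $-1$ at $g$. Its cases $k=0,1,2$ in the $i$th coordinate direction combine to give
$$\sum_mW^1_m(g)\,\omega(g_m)\{Y_i(g_m)-Y_i(g)\}^2\le CL^6\varepsilon.$$
Sum over $i$. Since $\omega\ge c$ and the weights form a probability vector, some node satisfies $|Y(g_m)-Y(g)|_2\le CL^4\sqrt\varepsilon$. By Lemma 5(i), the cubes of half-width $\varepsilon^{1/3}$ around the points $Y(g_m)$ then cover $[-\gamma,\gamma]^d$. Therefore
$$N_1\ge(\gamma\varepsilon^{-1/3})^d\ge e^{Ld/6}.\qquad∎$$

***Proof of Theorem 3.*** *Lower bound.* Apply Lemma 5 with $D=\lfloor c_1(L\log L)^{1/3}\rfloor$, where the small constant $c_1$ is chosen below. Then $d\asymp(L^2/\log L)^{1/3}$, so $d\le L$. We show that $N\ge2^d$.

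Suppose that $N<2^d$. Then there are real numbers $c_\xi$, indexed by $\xi\in\{-1,1\}^d$, with $\sum|c_\xi|=1$ and $\sum_\xi c_\xi A_m(g^\xi)=0$ for every $m$. Accuracy gives $|\sum_\xi c_\xi G(t;g^\xi,h)|\le\varepsilon$ for $|t|\le t_0$ and $h\in\mathcal C$, so Lemma 5(ii) applies.

Let $\mathcal J\subset\{1,\dots,d\}$ have $k$ elements, and let $\sigma$ have independent random signs on $\mathcal J$ and zeros elsewhere. Then
$$k!\prod_{i\in\mathcal J}Y_i=\mathbb E_\sigma\Big\{\langle Y,\sigma\rangle^k\prod_{i\in\mathcal J}\sigma_i\Big\}.$$
By Lemma 5(i), replacing each $Y_i(g^\xi)$ by $\gamma\xi_i$ changes the product by $O(d\varepsilon)$. Hence, for every $\mathcal J$,
$$\Big|\sum_\xi c_\xi\,\omega(g^\xi)\prod_{i\in\mathcal J}\xi_i\Big|\le C\gamma^{-d}L^{2d+2}\varepsilon.$$
Fourier inversion on $\{-1,1\}^d$ gives the same bound for each $|c_\xi|\omega(g^\xi)$. Summing over $\xi$, we obtain $1\le C2^d\gamma^{-d}L^{2d+2}\varepsilon$. Taking logarithms gives
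$$L\le C_2dD\le C_2D^3/\log L\le C_2c_1^3L,$$
where $C_2$ does not depend on $c_1$. This is false for small $c_1$. A table is a formula of the stated form with $N=N_1$, so the bound applies to tables.

*Upper bound.* Apply Lemma 2(i) with $T=4L$. Fix a finite index set $\mathcal F$ with $\sum_{\nu\notin\mathcal F}e^{\lambda_\nu}\|e_\nu\|\le\kappa/20$. Split $\mathcal C$ into $O(1)$ classes of diameter at most $\kappa/20$, using Lemma 2(ii) with a constant in place of $T$. Split $[-1,1]$ into $O(1)$ intervals of at most that length.

Consider one class, and let $\bar a$ be the array of one of its members. For $g$ in the class, put
$$P(g)=A\{y(g)\}-\sum_{\nu\in\mathcal F}x_\nu(g)e_\nu-\bar a,\qquad\text{so that}\quad\|P(g)\|\le3\kappa/20.$$
Let $f$ be holomorphic, bounded by one and $C$-Lipschitz on $\|a-\bar a\|\le\kappa/2$, and real on real arrays. The function
$$\zeta\mapsto f\Big\{\bar a+\zeta_0P(g)-\sum_{\nu\notin\mathcal F,\ \lambda_\nu\le T}\zeta_\nu x_\nu(g)e_\nu\Big\}$$
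is bounded by one on the polydisc $|\zeta_0|\le e$, $|\zeta_\nu|\le e^{\lambda_\nu}$. At $\zeta=(1,\dots,1)$ it equals $f\{a(g)\}+O(e^{-T})$.

By Cauchy's estimate, the coefficient of $\zeta_0^k\zeta^{\mathbf m}$ has modulus at most $e^{-k-\lambda\cdot\mathbf m}$. The terms with $k>T$ or $\lambda\cdot\mathbf m>T$ therefore contribute at most
$$e^{-T/2}\sum_{k,\mathbf m}e^{-(k+\lambda\cdot\mathbf m)/2}\le Ce^{-T/2},$$
because $\sum_\nu e^{-\lambda_\nu/2}<\infty$. Each remaining coefficient is $x(g)^{\mathbf m}$ times a polynomial of degree $O(T^2)$ in the $O(\sqrt T)$ variables $y(g)$ and $x_\nu(g)$, $\nu\in\mathcal F$. So $f\{a(\cdot)\}$ is within $Ce^{-T/2}$ of a space of bounded functions that does not depend on $f$. Its dimension is at most $e^{C\sqrt T\log T}\,\#\{\mathbf m:\lambda\cdot\mathbf m\le T\}$.

For $0<s<1/2$,
$$\begin{aligned}\log\#\{\mathbf m:\lambda\cdot\mathbf m\le T\}&\le sT-\sum_\nu\log(1-e^{-s\lambda_\nu})\\&=sT+\int_0^\infty\frac{\#\{\nu:\lambda_\nu\le x/s\}}{e^x-1}\,dx\le sT+\frac{C}{s^2\log(1/s)}.\end{aligned}$$
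The last step uses (S3) and splits the integral at $x=\sqrt s$. With $s=(T\log T)^{-1/3}$, the dimension is at most $N_*=\exp\{C(L^2/\log L)^{1/3}\}$. On each $\tau$-interval we use the polynomials of degree at most $T$.

In each of these spaces take a basis, and choose nodes in the class at which the absolute determinant of the basis is at least half its supremum. By Cramer's rule, the interpolation weights are bounded by two, so interpolation has norm at most $2N_*$. Extend the weights by zero outside their class.

Consider a product of an interval and two classes that contains a point where accuracy is required. By Lemma 1(ii), $F^{-1}$ equals $\Gamma$ on this product. Each of its sections along one axis is therefore within $Ce^{-T/2}$ of the corresponding space. Interpolating one axis at a time gives error at most $CN_*^3e^{-T/2}\le\varepsilon$, and the table has size at most $CN_*^3$. ∎

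### S3 Supporting lemmas

**Lemma 1.** *There is $\kappa\in(0,1]$ such that the following hold for all $g,h\in\mathcal M_\delta$.*

*(i) $c\le F'(r;g,h)\le C$ for real $|r|\le\rho$, and $|F^{-1}(\tau;g,h)|\le r_0$ for $|\tau|\le\kappa$.*

*(ii) Let $|F^{-1}(\tau^*;g,h)|\le r_0$. On the complex neighborhood $|\tau-\tau^*|,\ \|a-a(g)\|,\ \|b-a(h)\|\le\kappa$ there is a holomorphic, $C$-Lipschitz function $\Gamma(\tau,a,b)$ with $|\Gamma|<1$ and $F(\Gamma;a,b)=\tau$. It is real at real arguments, and it equals $F^{-1}$ when $\tau$ is real and $a,b$ are arrays of margins in $\mathcal M_\delta$.*

***Proof of Lemma 1.*** The upper bound on $F'$ follows from (S1). Let $F_2(r,r')$ be the expectation defining $F$ when the primed pair has correlation $r'$. It is symmetric, and it is analytic by Mehler's formula, so $F'(r)=2\partial_1F_2(r,r)$.

For fixed $z'$, we have $s_g(z,z')=I(z>\alpha)+I(z>\alpha')-1$ for almost all $z$, where $\alpha\le\alpha'$ are the endpoints of the level set of $g$ containing $z'$. Plackett's (1954) identity states that $\partial_rP(Z_1>x,Z_2>y)=\phi_2(x,y;r)$, the bivariate normal density. Conditioning on the primed pair, $\partial_1F_2$ is thus the expected sum of $\phi_2$ over pairs of finite endpoints.

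Put $B=\Phi^{-1}(1-\delta/4)$. No level set contains $[-B,B]$, so a level set that meets this interval has an endpoint in it. Therefore
$$F'(r)\ge2P(|Z_1'|\le B,|Z_2'|\le B)\min_{[-B,B]^2}\phi_2\ge c.$$
As $F(0)=0$, this proves (i) for small $\kappa$.

For (ii), let $r^*=F^{-1}(\tau^*;g,h)$. On a small circle $|r-r^*|=\sigma$ of fixed radius,
$$|F(r;a,b)-\tau-F'(r^*;g,h)(r-r^*)|\le C\sigma^2+C\kappa<F'(r^*;g,h)\,\sigma$$
when $\kappa$ is small. By Rouché's theorem there is exactly one root inside the circle. It is holomorphic in the parameters because it is simple, and it is real for real parameters because it is unique. Halving $\kappa$ gives the Lipschitz bound by Cauchy's estimate. ∎

**Lemma 2.** *There are real arrays $e_\nu$ and numbers $\lambda_\nu\ge c$ with $\sum_\nu e^{\lambda_\nu}\|e_\nu\|<\infty$ and*
$$\#\{\nu:\lambda_\nu\le x\}\le Cx^2/\log(2+x)\qquad(x>0)\tag{S3}$$
*such that the following hold for every $T\ge2$.*

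*(i) There are functions $x_\nu(g)\in[-1,1]$, a vector $y(g)$ of $O(\sqrt T)$ bounded functions, and a real array-valued polynomial $A$ of degree $O(T)$, such that every margin satisfies*
$$\Big\|a(g)-A\{y(g)\}+\sum_\nu x_\nu(g)e_\nu\Big\|\le3e^{-T}.$$

*(ii) The set of all margins splits into at most $\exp(CT^3/\log T)$ classes of diameter at most $Ce^{-T}$.*

***Proof of Lemma 2.*** Almost surely, $s_g=\operatorname{sign}(V)\{1-\sum_QI(Z,Z'\in Q)\}$, where $Q$ runs over the level intervals of $g$ of positive length. Call $Q$ narrow if its length is at most one, and wide otherwise.

*Narrow intervals.* Let $\chi_g=\operatorname{sign}(V)\sum_{Q\text{ narrow}}I(Z,Z'\in Q)$, which vanishes for $|V|>1$. For $\nu=(i,k)$ with $k$ odd, put
$$x_\nu(g)=\mathbb E\{\chi_gH_i(\sqrt2U)(V/\sqrt2)^k\}\in[-1,1].$$
Write $H_j(x)=\sum_kc_{jk}x^k$. Let $e_{ik}$ have entry $c_{jk}$ at $(i,j)$, and zeros in the other rows. The array of $\chi_g$ is then $\sum_\nu x_\nu(g)e_\nu$. From $H_j'=\sqrt jH_{j-1}$ and $|H_j(0)|\le1$ we get $c_{jk}^2\le\binom jk/k!$, and so
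$$\|e_{ik}\|^2\le\rho^{i+k}(1-\rho)^{-k-1}/k!.$$
Hence $\lambda_{ik}=c\{i+k\log(k+1)\}$ with small $c$ satisfies both the summability condition and (S3).

*Wide intervals.* Intersect the wide intervals with $[-2\sqrt T,2\sqrt T]$. This changes their total contribution by at most $2e^{-T}$ in $L^2$ and leaves $O(\sqrt T)$ intervals, which we pad to a fixed number with degenerate ones. Drop the coefficients with $i+j>n=\lceil2T/\log(1/\rho)\rceil$, at a cost of at most $e^{-T}$ in $\|\cdot\|$.

An interval $[\alpha,\alpha']$ contributes $2\iint_{\alpha<z'<z<\alpha'}\varphi_{ij}\,\phi(z)\phi(z')\,dz'dz$ to a remaining coefficient. Integration by parts shows that this is a polynomial of degree at most $n+2$ in the values of $z,\phi(z),\Phi(z),\Phi(\sqrt2z)$ at $\alpha$ and $\alpha'$. Let $y(g)$ collect these values, and include the array of $\operatorname{sign}(V)$ in the constant term of $A$. This proves (i).

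For (ii), round the $O(\sqrt T)$ endpoints to multiples of $e^{-4T}$. Round each $x_\nu$ with $\lambda_\nu\le T$ to a multiple of $e^{-T}$, and discard the other $x_\nu$. The total change is $O(e^{-T})$. By (S3), there are at most $\exp(CT^{3/2}+CT^3/\log T)$ outcomes. ∎

For a polynomial $f(u,v)$, define
$$\Lambda_g(f)=\mathbb E[I\{g(Z)\ne g(Z')\}f(U,|V|)].$$
Then $\Lambda_g(1)=1-\theta(g)$, and $\Lambda_g(\varphi_{ij})=a_{ij}(g)$ for odd $j$. Let $\Pi_n$ be the space of real polynomials of total degree at most $n$.

**Lemma 3.** *Let $n$ be large, let $1\le R\le n$, and let $J=C_3n^4$ for a large absolute integer $C_3$. Put $w=R/J^2$, and give $\Pi_n$ the supremum norm $\|\cdot\|_\Omega$ on $\Omega=[0,R]\times[0,w]$. For each $K>3J^2$ there is $g^0\in\mathcal O_K$ with the following property. For every linear functional $\ell$ on $\Pi_n$ of dual norm $\|\ell\|_*\le e^{-R^2}n^{-23}$, some $g\in\mathcal O_K$ satisfies $\Lambda_g=\Lambda_{g^0}+\ell$ on $\Pi_n$.*

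***Proof of Lemma 3.*** For $\iota=pJ+q$ with $0\le p,q<J$, place two fixed cutoffs and one movable cutoff:
$$\alpha_\iota=\iota w,\qquad\alpha'_\iota=\alpha_\iota+(q+\tfrac12)\frac wJ,\qquad\Delta_\iota\in\Big(\alpha_\iota,\ \alpha_\iota+\frac w{2J}\Big).$$
Add fixed cutoffs beyond $R$ to reach $K$ levels. The lowest cutoff is zero, so all these margins belong to $\mathcal O_K$. Write $\Lambda_\Delta$ for the functional as a function of the movable cutoffs. Direct differentiation gives
$$\frac{\partial\Lambda_\Delta(f)}{\partial\Delta_\iota}=2\phi(\Delta_\iota)\int_{\alpha_\iota}^{\alpha'_\iota}\operatorname{sign}(z-\Delta_\iota)\,f\Big(\frac{z+\Delta_\iota}2,|z-\Delta_\iota|\Big)\phi(z)\,dz.$$

*A lower bound on the gradient.* Let $\|f\|_\Omega=1=|f(u^*,v^*)|$ with $(u^*,v^*)\in\Omega$, and choose $p$ with $u^*\in[pR/J,(p+1)R/J]$. For $\iota=pJ+q$, the first argument of $f$ in the integral lies in this interval. By Markov's inequality, replacing it by $u^*$ changes $f$ by at most $2n^2/J$. Moreover, $\phi(z)/\phi(\Delta_\iota)=1+O(1/J)$, and the range $z<\Delta_\iota$ has length less than $w/J$. Hence
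$$\frac{\partial\Lambda_\Delta(f)}{\partial\Delta_\iota}=2\phi(\Delta_\iota)^2\Big\{\bar f\Big(\frac{qw}J\Big)+O\Big(\frac{n^2w}J\Big)\Big\},\qquad\bar f(v)=\int_0^vf(u^*,x)\,dx,$$
with an absolute implied constant.

By Markov's inequality again, $f(u^*,\cdot)$ has constant sign and modulus at least $1/2$ on a subinterval of $[0,w]$ of length $w/(4n^2)$. So $\max|\bar f|\ge w/(16n^2)$. Since $\bar f$ is 1-Lipschitz and $C_3$ is large, some $q$ makes the expression in braces at least $w/(32n^2)$ in modulus. Thus, for all allowed $\Delta$ and all $f\in\Pi_n$,
$$|\nabla_\Delta\Lambda_\Delta(f)|_2\ge\mu\|f\|_\Omega,\qquad\mu=\phi(R)^2w/(16n^2).$$
By duality, every functional $e$ is the derivative of $\Lambda_\Delta$ along some vector of length at most $\|e\|_*/\mu$.

*Surjectivity.* We finish with a standard open mapping argument (compare Graves, 1950). Let $\Delta^0$ be the center of the allowed cube, with margin $g^0$, and put $\varrho=w/(5J)$. Since $\mu\varrho\ge ce^{-R^2}n^{-22}$, we have $\|\ell\|_*<\mu\varrho/2$. Minimize
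$$\|\Lambda_\Delta-\Lambda_{\Delta^0}-\ell\|_*+\tfrac\mu2|\Delta-\Delta^0|_2$$
over $|\Delta-\Delta^0|_2\le\varrho$. Comparison with the value at $\Delta^0$ shows that a minimizer is interior.

Suppose that its residual $e=\Lambda_\Delta-\Lambda_{\Delta^0}-\ell$ is nonzero. Move by $s>0$ times a vector of length at most $\|e\|_*/\mu$ along which the derivative is $-e$. The first term decreases by $s\|e\|_*+o(s)$, and the second increases by at most $s\|e\|_*/2$. This contradicts minimality, so $e=0$. ∎

In the last two lemmas, $K\ge C_0L^8$, $D$ is an integer with $\log^2L\le D\le L$, and
$$D'=\lfloor D/\log L\rfloor,\qquad d=DD'-1.$$
The constants do not depend on $D$ or $K$.

**Lemma 4.** *There are $g^0\in\mathcal O_K$, a number $\eta=e^{-CD}$, and a $(d+1)$-dimensional space $\mathcal W$ of real arrays such that:*

*(i) for each $\psi\in\mathcal W$ with $|\psi|_2\le\eta$, some $g\in\mathcal O_K$ satisfies $\theta(g)=\theta(g^0)$ and $\|a(g)-a(g^0)-\psi\|\le2\varepsilon$;*

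*(ii) $F(r;\psi,\psi)\ge r^{3D}\eta^2|\psi|_2^2/4$ for all $\psi\in\mathcal W$ and $0<r<1$.*

***Proof of Lemma 4.*** Take $n=\lceil CL\rceil$ with $n\ge3L$ and $\rho^{n/2}\le\varepsilon$, and apply Lemma 3 with $R=\sqrt D$. This choice of $n$ determines $C_0$. Let $\mathcal I=\{(i,j):i<D,\ j<2D',\ j\text{ odd}\}$. It has $d+1$ elements, all with $i+j\le3D\le n$.

Consider $f=\sum_{\nu\in\mathcal I}f_\nu\varphi_\nu$. A polynomial of degree $m$ that is bounded by one on $[0,1]$ has coefficients of absolute sum at most $C^m$, by its Chebyshev expansion. Applying this in each variable, the coefficients of $f$ in the monomials $(u/R)^i(v/w)^j$ have absolute sum at most $e^{CD}\|f\|_\Omega$. Gaussian moments give
$$\|(U/R)^i\|_{L^2}\le1,\qquad\|(V/w)^j\|_{L^2}\le(2\sqrt j/w)^j\le n^{CD'}\le e^{CD}.$$
Since $U$ and $V$ are independent, $|f_\nu|\le\|f(U,V)\|_{L^2}\le e^{CD}\|f\|_\Omega$.

As $f(u,0)=0$, we have $\|f\|_\Omega\le2\|f+b\|_\Omega$ for every constant $b$. By the Hahn–Banach theorem, the map $f+b\mapsto f_\nu$ extends to a functional $\ell_\nu$ on $\Pi_n$ of norm at most $e^{CD}$, with $\ell_\nu(1)=0$. Choose $\eta=e^{-CD}$, with a larger $C$, so that Lemma 3 applies to $\ell^x=\eta\sum_\nu x_\nu\ell_\nu$ whenever $|x|_\infty\le1$.

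Define the linear map $\psi(x)_{ij}=\ell^x(\varphi_{ij})I(i+j\le n)$, and let $\mathcal W$ be its range. For $|x|_\infty\le1$, Lemma 3 gives a margin $g$ with $\theta(g)=\theta(g^0)$ such that $\psi(x)$ is the truncation of $a(g)-a(g^0)$ to $i+j\le n$. The truncation error is at most $2\rho^{n/2}\le2\varepsilon$, and by homogeneity $|\psi(x)|_2\le2|x|_\infty$ for all $x$.

Finally, $\psi(x)_\nu=\eta x_\nu$ for $\nu\in\mathcal I$. Hence $|\psi(x)|_2\le\eta$ implies $|x|_\infty\le1$, which proves (i). Keeping only the terms of (S1) indexed by $\mathcal I$ proves (ii). ∎

**Lemma 5.** *There is a constant $C_1\ge1$ such that the following holds with $\gamma=e^{-C_1D}$ for every scale $\beta$. There are margins $g^\xi\in\mathcal O_K$ for $\xi\in[-1,1]^d$, and maps $\omega:\mathcal M_\delta\to[c,C]$ and $Y:\mathcal M_\delta\to[-1,1]^d$, such that:*

*(i) $|Y(g^\xi)-\gamma\xi|_\infty\le C\varepsilon$.*

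*(ii) Suppose that finitely many $g_m\in\mathcal M_\delta$ and real $c_m$ satisfy $\sum|c_m|\le2$ and $|\sum_mc_mG(t;g_m,g^\xi)|\le2\varepsilon$ for all $|t|\le t_0$ and all $\xi$. Then, for all $\xi\in[-1,1]^d$ and integers $0\le k\le L$,*
$$\Big|\sum_mc_m\,\omega(g_m)\langle Y(g_m),\xi\rangle^k\Big|\le CL^{2k+2}\varepsilon.$$

***Proof of Lemma 5.*** Take $g^0,\eta,\mathcal W$ from Lemma 4. Write
$$a^0=a(g^0),\qquad\beta_g=\beta(g,g^0),\qquad r_g(t)=G(t;g,g^0),\qquad r_*=r_{g^0}(t_0).$$
By Lemma 1(i), $c\le r_*\le r_0$. By Lemma 4(ii), $F(r_*;\psi,\psi)\ge e^{-CD}|\psi|_2^2$ on $\mathcal W$. Since $\dim\mathcal W=d+1$, we can choose $\psi_1,\dots,\psi_d\in\mathcal W$ with
$$F(r_*;a^0,\psi_i)=0,\qquad F(r_*;\psi_i,\psi_j)=\gamma\beta_{g^0}I(i=j).\tag{S4}$$
For large $C_1$ they satisfy $\sum_i|\psi_i|_2\le\min(\eta,\kappa/4,\delta)$. Let $g^\xi$ be the margin that Lemma 4(i) gives for $\psi_\xi=\sum_i\xi_i\psi_i$, taking $g^0$ itself at $\xi=0$. Define
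$$\omega(g)=r_g'(t_0),\qquad Y_i(g)=F\{r_g(t_0);a(g),\psi_i\}/\beta_g.$$
Then $c\le\omega\le C$ by Lemma 1(i), and $|Y_i|\le|\psi_i|_2/\delta\le1$. All $g^\xi$ have the same tie probability, so $\beta(g,g^\xi)=\beta_g$ and $\beta_{g^\xi}=\beta_{g^0}$.

(i) By (S4), $F(r_*;g^\xi,g^0)=t_0\beta_{g^0}+O(\varepsilon)$, and so $r_{g^\xi}(t_0)=r_*+O(\varepsilon)$. Therefore
$$Y_i(g^\xi)=F(r_*;a^0+\psi_\xi,\psi_i)/\beta_{g^0}+O(\varepsilon)=\gamma\xi_i+O(\varepsilon).$$

(ii) Fix $\xi$. With $\Gamma$ from Lemma 1(ii) at the point $(0,g,g^0)$, put
$$\Gamma_g(t,\zeta)=\Gamma\{t\beta_g,\ a(g),\ a^0+\zeta\psi_\xi\},\qquad\Xi=\sum_mc_m\Gamma_{g_m}.$$
The function $\Xi$ is holomorphic and bounded by two for $|t|\le4t_0$, $|\zeta|\le4$. For real $|t|\le t_0$ and $|\zeta|\le1$, the Lipschitz bound gives $\Gamma_g(t,\zeta)=G(t;g,g^{\zeta\xi})+O(\varepsilon)$. Hence $|\Xi|\le C\varepsilon$ on this real rectangle.

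Suppose that a holomorphic function $f$ is bounded by two on the disc of radius four and by $C\varepsilon$ on $[-1,1]$. Its Taylor polynomial of degree $\lfloor L\rfloor$ approximates $f$ and $f'$ on $[-1,1]$ within $CL4^{-L}\le C\varepsilon$. Repeated use of Markov's inequality gives $|f'(1)|\le CL^2\varepsilon$ and $|f^{(k)}(0)|\le CL^{2k}\varepsilon$ for $k\le L$. Applying this in each variable of $\Xi$, we obtain
$$|\partial_t\Xi(t_0,0)|\le CL^2\varepsilon,\qquad|\partial_\zeta^k\Xi(t,0)|\le CL^{2k}\varepsilon\quad(0\le t\le t_0).\tag{S5}$$
The first inequality is the claim for $k=0$.

For $k\ge1$, put $E_g(t)=F\{r_g(t);a(g),\psi_\xi\}/\beta_g$. For small $\zeta$, the equation defining $\Gamma_g$ says that $\Gamma_g(t,\zeta)=r_g(\sigma)$, where $\sigma+\zeta E_g(\sigma)=t$. Lagrange's formula gives
$$\partial_\zeta^k\Xi(t,0)=(-1)^kq^{(k-1)}(t),\qquad q(t)=\sum_mc_m\,r_{g_m}'(t)E_{g_m}(t)^k.$$
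Since $E_g(0)=0$, the function $q$ vanishes to order at least $k$ at zero. Integrating the second inequality of (S5) $k-1$ times and using $t_0\le1$ gives $|q(t_0)|\le CL^{2k}\varepsilon$. As $E_g(t_0)=\langle Y(g),\xi\rangle$, this proves the claim. ∎
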